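# Testing Missingness in Continuous Data via Dual Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for learning from incomplete records assume that values are missing completely at random (MCAR). The testable content of this assumption is that the distributions seen under the different missingness patterns are marginals of one joint distribution. We study the minimax rate of this test for $\beta$-Hölder densities. If each record shows $s$ variables, estimating the densities gives the rate $n^{-\beta/(2\beta+s)}$. We show that this rate is never optimal. When all patterns of size $s$ occur, the minimax exponent is $\beta/(2\beta+s-\min\{\beta,1\})$ for every $\beta>0$. If the densities are also bounded away from zero and $\beta\ge 3/2$, the effective dimension falls to $\max\{s-2,1/2\}$. We also determine the exponent for a broad class of block designs. The upper bounds rest on a regularity theorem: nearly optimal dual variables inherit smoothness from the marginals. For rough densities, the matching lower bound uses Ruzsa–Szemerédi configurations.

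## 1 Introduction

Training data often consist of records in which different variables are observed. This happens when surveys are split into forms, when sensors fail, and when datasets are merged. Practitioners commonly pool such records under the MCAR assumption. Berrett and Samworth [5] showed that MCAR can be refuted exactly when the observed distributions are not marginals of a common joint distribution. They introduced an index of this incompatibility and obtained nearly optimal tests for several discrete problems.

The continuous problem has remained open. To our knowledge, its minimax rate was unknown even for three continuous variables observed in pairs. The available general method estimates every observed distribution and then solves a linear program. The dual variables of this program are arbitrary bounded functions, which suggests that the full cost of density estimation must be paid. We show that the dual variables that matter are more regular, and we determine how much this saves.

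**Compatibility testing:** A *design* is a family $\mathbb S$ of subsets of $[d]$, called *patterns*. Put
$$s=\max_{S\in\mathbb S}|S|,\qquad w=\max_{S\ne T\in\mathbb S}|S\cap T|.$$
We assume $w\ge1$, so $1\le w\le s-1$. For each $S$ we independently observe $n$ i.i.d. draws from a law $P_S$ with density $p_S$ on $[0,1]^S$. The incompatibility index of $P=(P_S)$ is
$$R(P)=1-\max\big\{\mu([0,1]^d):\ \mu\ge0,\ \mu_S\le P_S\text{ for all }S\in\mathbb S\big\},\tag{1}$$
where $\mu_S$ is the marginal of the measure $\mu$. The maximum is attained by weak compactness. The family is *compatible* if $R(P)=0$.

Let $\mathcal H$ contain the families whose densities are $\beta$-Hölder with radius $L$. Let $\mathcal H_+\subset\mathcal H$ contain those with all $p_S\ge c_0$, for a fixed $c_0\in(0,1/10]$. The minimax rate $\rho_n(\mathcal P)$ over a class $\mathcal P$ is the infimum of those $\rho$ for which some test of $R=0$ against $R\ge\rho$ has worst-case error probabilities summing to at most $1/3$. We express rates through an effective dimension $m$:
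$$r_m=n^{-\beta/(2\beta+m)}.$$

**Contributions:**

1. We prove that nearly optimal dual variables of (1) are smooth in a weighted $L_1$ sense. This gives a test that improves on $r_s$ by a power of $n$, for every design and every $\beta$.
2. For well-connected designs, we show that the minimax effective dimension is $\max\{w,s-\beta\}$, provided $\beta\le2$ or $w\ge s-2$.
3. We show that a lower bound on the densities changes the exponent again. For pairwise designs we then obtain the rate up to constants.

For the design consisting of all $s$-subsets of $[d]$, with $2\le s<d$, the rates are $r_m n^{o(1)}$ with the following values of $m$.

| Setting | $m$ |
|---|---|
| Plugging in density estimates | $s$ |
| Minimax over $\mathcal H$, $\beta\le1$ | $s-\beta$ |
| Minimax over $\mathcal H$, $\beta\ge1$ | $s-1$ |
| Minimax over $\mathcal H_+$, $\beta\ge3/2$ | $\max\{s-2,\,1/2\}$ |

### 1.1 Related work

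**Testing MCAR:** Classical tests are parametric [13] or compare patterns on their shared variables [12]. Agreement on shared variables guarantees compatibility only for acyclic designs [18]. The closest work is [5], which builds on duality for marginal problems [10]; the index (1) is also known as the contextual fraction [1]. For continuous variables, [5] bins the data under a Hölder-type condition of order at most one. In our setting, the guarantee for their general test with bin width $h$ is $h^\beta+(nh^s)^{-1/2}$, which is at best $r_s$. They obtain better bounds in special cases involving a binary variable. Bordino and Berrett [6] study the relaxation in which only covariance matrices are tested.

**Nonparametric rates:** Testing equality of densities in dimension $w$ has rate $r_{w/2}$ [8, 3]. Our moment-matching priors follow work on nonsmooth functionals and one-sided hypotheses [11, 9]. The exponent $\beta/(\beta+s)$ appears in density estimation on low-density regions [16]. Pairing multiscale estimation errors with regular dual functions is familiar from Wasserstein density estimation, where a density lower bound also affects the rate [15]. There, regularity comes from the transport cost. Problem (1) has no cost function to supply it.

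**Rigid configurations:** One lower bound uses Behrend's sphere argument [4] in the manner of Ruzsa and Szemerédi [17]. Combining this type of argument with the orthogonal representations of Lovász, Saks and Schrijver [14] is an idea of Vrana and Christandl [19].

### 1.2 Notation

A function is $\beta$-Hölder with radius $L$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We take $L$ larger than a constant depending on $d$ and $\beta$. Constants $c,C>0$ depend only on $d,\beta,L,c_0$, and all statements are for sufficiently large $n$. We put $\alpha=\min\{\beta,2\}$ and write $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product.

A set of variables is *observed* if it lies in a pattern. The graph $G$ on $[d]$ has the observed pairs as edges. Finally, $I(P)$ is the largest $L_1$ distance between the marginals of $p_S$ and $p_T$ on $S\cap T$, over all $S,T\in\mathbb S$.

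## 2 Estimating the incompatibility index

We first pass to the dual of (1) and establish the regularity of its nearly optimal solutions. We then construct an estimator adapted to this regularity and bound its error in Theorem 2.3. This section uses only that no overlap exceeds $w$, so it remains valid with $s-1$ in place of $w$.

### 2.1 The dual problem and the regularity of its solutions

Let $\mathcal F$ be the set of families $f=(f_S)$ of Borel functions $f_S:[0,1]^S\to[0,1]$ such that
$$F(x):=\sum_S f_S(x_S)-1\ge0\quad\text{for all }x.$$
The following is a form of the duality theorem of [5].

**Proposition 2.1.** *For $P\in\mathcal H$, we have $R(P)=1-\inf_{f\in\mathcal F}\sum_S\langle f_S,p_S\rangle$.*

Define
$$\Delta(f)=\sum_S\langle f_S,p_S\rangle-1+2R(P),$$
so that $\inf_f\Delta(f)=R(P)$. Thus $\Delta(f)$ is small when $P$ is nearly compatible and $f$ is nearly optimal.

Extend all functions to be even and 2-periodic in each coordinate. For a set $A$ of variables, let
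$$\delta_{i,t}g(x)=g(x+te_i)-g(x),\qquad \delta_{A,\xi}=\prod_{i\in A}\delta_{i,\xi_i}.$$
Integrals involving shifts are taken over $[-1,1]^d$ with normalized Lebesgue measure.

**Theorem 2.2.** *Let $P\in\mathcal H$, $f\in\mathcal F$, $0<h\le1$ and $\|\xi\|_\infty\le h$. Put $\omega(h)=\Delta(f)+h^\alpha$.*

*(i) If $A\subseteq S\in\mathbb S$ and $|A|=w+1$, then $\int|\delta_{A,\xi}F|\,p_S\le C\omega(h)$.*

*(ii) If $P\in\mathcal H_+$ and $|A|=w$, then $\|\delta_{A,\xi}F\|_1\le C\omega(h)/h$.*

The idea is that translating a joint distribution changes smooth marginals very little, even if the joint distribution is singular. The nonnegative function $F$ must therefore be small on all nearby translates. A mixed difference in $w+1$ variables then isolates a single $f_S$. The proof is in Appendix B.

### 2.2 Constructing the estimator

We use piecewise polynomial wavelets [2]. On $L_2[0,1]$, let $\Pi_0$ project onto constants. For $j\ge1$, let $\Pi_j$ project onto functions that are polynomials of degree less than $\lceil\beta\rceil$ on each dyadic interval of length $2^{-j}$. Put $D_0=\Pi_0$, $D_j=\Pi_j-\Pi_{j-1}$, and $D_{\mathbf j}=\bigotimes_iD_{j_i}$ for $\mathbf j\in\mathbb N_0^d$.

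For each observed set $A$, fix a pattern $S(A)\supseteq A$. We will estimate
$$q=\sum_{\mathbf j:\ \operatorname{supp}\mathbf j\text{ observed}}D_{\mathbf j}\,p_{S(\operatorname{supp}\mathbf j)}.$$
If $I(P)=0$, this is a signed function on $[0,1]^d$ with marginals $p_S$.

We group the terms into blocks. An *index* is a vector $\mathbf j$ whose support is observed and has size at most $w+1$. Write $j_{(1)}\ge j_{(2)}\ge\cdots$ for its sorted entries. Let $B_{\mathbf j}$ be the sum of all $D_{\mathbf i}$ with observed support such that keeping the $w+1$ largest entries of $\mathbf i$, and setting the rest to zero, gives $\mathbf j$. Ties are broken by coordinate order. There are two cases.

- If $j_{(w+1)}=0$, then $B_{\mathbf j}=D_{\mathbf j}$.
- Otherwise a unique pattern $S$ contains $\operatorname{supp}\mathbf j$. Then $B_{\mathbf j}$ applies $D_{j_i}$ on the support, either $\Pi_{j_{(w+1)}}$ or $\Pi_{j_{(w+1)}-1}$ on each other coordinate of $S$, and $\Pi_0$ outside $S$.

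Let $S=S(\operatorname{supp}\mathbf j)$. The range of $B_{\mathbf j}$ has an orthogonal basis of functions $\varphi$, each supported on one box $Q$ of a dyadic grid of $[0,1]^S$. There are at most $C$ functions per box, and they satisfy $\int\varphi^2=|Q|$ and $|\varphi|\le C$. Moreover,
$$|Q|^{-1}\le2^{v},\qquad v=j_{(1)}+\dots+j_{(w)}+(s-w)j_{(w+1)},$$
and every side of $Q$ has length at most $2^{1-j_{(w+1)}}$. Taylor expansion in the finest coordinate gives
$$|\langle p_S,\varphi\rangle|/|Q|\le C_12^{-\beta j_{(1)}}.\tag{2}$$

For $j_{(1)}\le J:=\lceil\beta^{-1}\log_2n\rceil$, estimate the coefficient $\langle p_S,\varphi\rangle/|Q|$ by its empirical version, clipped to the interval allowed by (2). Set the remaining coefficients to zero, and call the resulting function $\hat q$. Our estimator is
$$\hat R=\sup_{f\in\mathcal F}\ -\langle F,\hat q\rangle .$$
Averaging over the cells of a product grid preserves $\mathcal F$. Replacing $\hat q$ by a fine histogram therefore computes $\hat R$ to within $1/n$ by a linear program of size polynomial in $n$, for fixed $d$ and $\beta$.

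### 2.3 Accuracy of the estimator

**Theorem 2.3.** *For $P\in\mathcal H$, with probability at least $1-1/n$,*
$$|\hat R-R(P)|\le\tfrac14R(P)+C\,I(P)+Ct_n,\qquad t_n=(\log n)^{2s+2}\,r_{\max\{w,s-\alpha\}}.$$
*If $P\in\mathcal H_+$, $\beta\ge3/2$, and $\hat R$ is built with $s-1$ in place of $w$, the same holds with $t_n=(\log n)^{s+1}r_{s-2}$.*

Theorem 2.2(i) says little where $p_S$ is small, but the sampling noise is also small there. The balance between these two effects produces the dimension $s-\alpha$. The proof is in Appendix C.

## 3 Minimax rates for testing MCAR

Our test rejects if a two-sample test rejects on some overlap, or if $\hat R$ exceeds a constant multiple of $t_n$.

### 3.1 Hölder densities

**Theorem 3.1.** *For every design and every $\beta>0$,*
$$\rho_n(\mathcal H)\le C(\log n)^{2s+2}\,r_{\max\{w,s-\alpha\}}.$$

A matching lower bound requires cycles in the design. Recall that a graph is $s$-connected if it has more than $s$ vertices and stays connected after deleting fewer than $s$ of them.

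**Assumption 3.2.** There are patterns $S,T$ of size $s$ with $|S\cap T|=w$, and a set $V\supseteq S\cup T$ such that the induced graph $G[V]$ is $s$-connected.

For $s=2$, this says exactly that $G$ has a cycle. It also holds whenever all patterns have size $s<d$ and every pair of variables is observed. Examples are the design of all $s$-subsets, balanced incomplete block designs, and three-form questionnaires with equal blocks.

**Theorem 3.3.** *Under Assumption 3.2, for every $\beta>0$,*
$$\rho_n(\mathcal H)\ge c\max\Big\{\frac{r_w}{\log^2n},\ r_{s-\beta}\,e^{-C\sqrt{\log n}}\Big\}.$$

The two theorems together give the minimax exponent.

**Corollary 3.4.** *Under Assumption 3.2, if $\beta\le2$ or $w\ge s-2$, then*
$$\rho_n(\mathcal H)=n^{-\beta/\max\{2\beta+w,\ \beta+s\}+o(1)}.$$
*If also $\beta\ge s-w$, the bounds match up to logarithmic factors.*

For three variables observed in pairs, the exponent is $\beta/(\beta+2)$ when $\beta\le1$ and $\beta/(2\beta+1)$ when $\beta\ge1$. Density estimation gives only $\beta/(2\beta+2)$.

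### 3.2 Densities bounded away from zero

**Theorem 3.5.** *Let $\beta\ge3/2$. For every design,*
$$\rho_n(\mathcal H_+)\le C\big\{r_{(s-1)/2}+(\log n)^{s+1}r_{s-2}\big\}.$$
*If $s=2$, then $\rho_n(\mathcal H_+)\asymp n^{-2\beta/(4\beta+1)}$. If $s\ge3$ and some set of $s+1$ variables contains three patterns of size $s$, then $\rho_n(\mathcal H_+)\ge r_{s-2}\,e^{-C\sqrt{\log n}}$, so the exponent of the upper bound is sharp.*

For positive smooth densities observed in pairs, testing full compatibility thus has the same rate as comparing two univariate densities, whatever cycles the design contains.

## 4 Discussion

### 4.1 Extensions

The upper bounds hold for unequal sample sizes, with $n$ the smallest of them. When $I(P)=0$, Theorem 2.3 also estimates $R(P)$ within a constant factor as soon as $R(P)\ge Ct_n$. It can therefore be used to test approximate compatibility.

### 4.2 Limitations

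**Remaining cases:** We do not determine the exponent for every design. Our lower bounds need the stated conditions on $\mathbb S$. A gap remains over $\mathcal H$ when $\beta>2$ and $w<s-2$, and over $\mathcal H_+$ when $\beta<3/2$. Except for the pairwise case of Theorem 3.5, our matching bounds differ by logarithmic or subpolynomial factors. Appendix A explains an obstacle to removing one of these factors.

**Known parameters:** The test uses $\beta$ and $L$, and also $c_0$ in Theorem 3.5. The number of variables is fixed, and our constants grow quickly with it.

## References

[1] S. Abramsky, R. S. Barbosa, S. Mansfield. Contextual fraction as a measure of contextuality. *Phys. Rev. Lett.*, 2017.

[2] B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 1993.

[3] E. Arias-Castro, B. Pelletier, V. Saligrama. Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, 2018.

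[4] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

[5] T. Berrett, R. Samworth. Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. *Ann. Statist.*, 2023.

[6] A. Bordino, T. Berrett. Tests of Missing Completely At Random based on sample covariance matrices. arXiv:2401.05256.

[7] J. Fox. A new proof of the graph removal lemma. *Ann. Math.*, 2011.

[8] Yu. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*, 1987.

[9] A. Juditsky, A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*, 2002.

[10] H. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 1984.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

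[12] J. Li, Y. Yu. A nonparametric test of missing completely at random for incomplete multivariate data. *Psychometrika*, 2015.

[13] R. Little. A test of missing completely at random for multivariate data with missing values. *JASA*, 1988.

[14] L. Lovász, M. Saks, A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989; correction, 2000.

[15] J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.

[16] T. Patschkowski, A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 2016.

[17] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 1978.

[18] N. Vorob'ev. Consistent families of measures and their extensions. *Theory Probab. Appl.*, 1962.

[19] P. Vrana, M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Comm. Math. Phys.*, 2017.

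[20] B. Wang, R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *J. Multivariate Anal.*, 2011.

## A Connection to the Ruzsa–Szemerédi problem

Consider three variables observed in pairs, with $\beta<1$, and let $k=\lceil n^{1/(\beta+2)}\rceil$. Let $K$ be the largest number of triangles in a tripartite graph with parts of size $k$ in which every edge lies in exactly one triangle. These triangles can serve as the code in the proof of Theorem 3.3, which gives
$$\rho_n(\mathcal H)\ge c\,\frac{K}{k^2}\,\frac{r_{2-\beta}}{\log^2n}.$$
A test with rate $r_{2-\beta}/\log^3n$ would therefore prove $K=O(k^2/\log k)$. This is far stronger than the bound given by the removal lemma of [7].

## B Proofs for the duality results

**Proof of Proposition 2.1.** If $\mu$ is feasible in (1) and $f\in\mathcal F$, then the mass of $\mu$ is at most $\int\sum_Sf_S\,d\mu\le\sum_S\langle f_S,p_S\rangle$. For histograms on a common product grid, linear programming duality gives equality of the optimal values.

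Both values change by at most $\sum_S\|p_S-p'_S\|_1$ when $p$ is replaced by $p'$. This is clear for the dual. For (1), multiply a feasible $\mu$ by $\prod_S\min\{1,p'_S/p_S\}$. Approximating by histograms completes the proof. ∎

**Proof of Theorem 2.2.** Write $R=R(P)$ and $\Delta=\Delta(f)\ge R$. Let $\mu$ attain (1), and extend it to $[-1,1]^d$ by attaching independent random signs to the coordinates. Since $P_S-\mu_S$ is nonnegative with mass $R$, every bounded $g(x_S)\ge0$ satisfies
$$\int g\,d\mu\le\int g\,p_S\le\int g\,d\mu+R\|g\|_\infty.\tag{3}$$

For $\|\zeta\|_\infty\le h$ we have
$$\|p_S(\cdot+\zeta)+p_S(\cdot-\zeta)-2p_S\|_1\le Ch^\alpha.\tag{4}$$
Indeed, Taylor's theorem applies at distance more than $h$ from the reflection hyperplanes. The remaining set has measure $O(h)$, and the integrand there is $O(h^{\min\{\beta,1\}})$.

Using $F\ge0$, (3) and (4),
$$\int F(x+\zeta)\,d\mu\le\int[F(x+\zeta)+F(x-\zeta)]\,d\mu\le2\Big(\sum_S\langle f_S,p_S\rangle-1+R\Big)+Ch^\alpha\le C\omega(h).$$
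A mixed difference is a signed sum of such translates. Hence, for every $A$,
$$\int|\delta_{A,\xi}F|\,d\mu\le C\omega(h).\tag{5}$$

*(i)* The operator $\delta_{A,\xi}$ annihilates constants and every $f_T$ with $A\not\subseteq T$. Only $S$ contains $A$, so $\delta_{A,\xi}F=\delta_{A,\xi}f_S$ is a bounded function of $x_S$. The claim follows from (3) and (5).

*(ii)* We have $\delta_{A,\xi}F=\sum_{T\supseteq A}g_T$ with $g_T=\delta_{A,\xi}f_T$. We may assume that $A$ is observed, since otherwise the sum is empty. For $i\in T\setminus A$ and $|t|\le h$, part (i) and $p_T\ge c_0$ give $\|\delta_{i,t}g_T\|_1\le C\omega(h)$. By telescoping, $\|\delta_{i,t}g_T\|_1\le C\omega(h)/h$ for all $|t|\le1$.

Let $\bar g_T(x_A)$ be the average of $g_T$ over the coordinates in $T\setminus A$. Averaging them one at a time gives
$$\|g_T-\bar g_T\|_1\le C\omega(h)/h.$$
Put $\bar g=\sum_T\bar g_T$. By (5) and $p_T\le L$,
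$$\int|\bar g|\,d\mu\le C\omega(h)+L\sum_T\|g_T-\bar g_T\|_1\le C\omega(h)/h.$$
Since $\bar g$ depends only on $x_A$, (3) and the density lower bound give $\|\bar g\|_1\le C\omega(h)/h$. The triangle inequality completes the proof. ∎

## C Proofs for the upper bounds

**Proof of Theorem 2.3.** Work on the event of Lemma C.1. We will show that, for all $f\in\mathcal F$ and with $\Delta=\Delta(f)$,
$$|\langle F,\hat q-q\rangle|\le\Delta/4+Ct_n.\tag{6}$$

*Reduction to (6).* The terms of $q$ with support $A$ sum to $\prod_{i\in A}(\mathrm{Id}-\Pi_0^{(i)})$ applied to the $A$-marginal of $p_{S(A)}$. The $S$-marginal of $q$ is the sum of these components over $A\subseteq S$. Replacing each $S(A)$ by $S$ turns this sum into $p_S$ and changes it by at most $CI(P)$ in $L_1$. Thus (6) gives
$$\big|-\langle F,\hat q\rangle-(2R(P)-\Delta)\big|\le\Delta/4+CI(P)+Ct_n.$$
Taking the supremum over $f$ and using $\inf_f\Delta=R(P)$ proves the theorem.

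*Preliminaries.* Put $e_{\mathbf j}=B_{\mathbf j}(\hat q-q)$. By (2), the indices with $j_{(1)}>J$ contribute at most $C(\log n)^s/n$ to (6). There are at most $C(\log n)^s$ other indices. Fix one of them, with support $A$, and define
$$\phi(t)=\min\big\{2^{-\beta j_{(1)}},\sqrt{t\,2^v/n}\big\}.$$
Bounding a minimum by a weighted geometric mean gives, for $m\ge0$,
$$\min\{2^{-\beta j},\sqrt{t\,2^{mj}}\}\le t^{\beta/(2\beta+m)},\qquad \min\{2^{-\beta j},2^{sj}/n\}\le r_{s-\beta}.\tag{7}$$
Let $\lambda\le L$ be the local average density of Lemma C.1. That lemma, (7), and $\min\{1,t\}\le\sqrt t$ give the two bounds
$$|e_{\mathbf j}|\le C\log n\,\{\phi(\lambda)+r_{s-\beta}\},\qquad |e_{\mathbf j}|\le C\log n\ \phi(1).\tag{8}$$

Let $E_i$ average coordinate $i$ over dyadic intervals of length $2^{1-j_i}$, and put $N=\prod_{i\in A}(\mathrm{Id}-E_i)$. Since $D_{j_i}E_i=0$, we have $\langle F,e_{\mathbf j}\rangle=\langle NF,e_{\mathbf j}\rangle$. Also $|NF|\le C$, and
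$$|NF(x)|\le2^{|A|}\operatorname*{Avg}_{|\xi_i|\le2^{1-j_i}}|\delta_{A,\xi}F(x)|.\tag{9}$$

*The class $\mathcal H$.* Let $m=\max\{w,s-\alpha\}$. If $j_{(w+1)}=0$, then $v\le wj_{(1)}$, so $|\langle F,e_{\mathbf j}\rangle|\le Cr_w\log n$ by (7) and (8).

Otherwise, let $S\supseteq A$ be the unique pattern, $h=2^{1-j_{(w+1)}}$ and $\omega=\omega(h)$. Theorem 2.2(i) and (9) give $\int|NF|p_S\le C\omega$. Nonnegativity of $p_S$ gives
$$p_S(x+\zeta)\le2p_S(x)+|p_S(x+\zeta)+p_S(x-\zeta)-2p_S(x)|.$$
Average this over $\zeta\in Q-Q$, where the grid box $Q$ has sides at most $h$. By (4), we get $\lambda\le Cp_S+g$ with $\|g\|_1\le Ch^\alpha$. Hence $\int|NF|\lambda\le C\omega$.

The function $\phi$ is increasing and concave with $\phi(0)=0$. Therefore $\phi(\lambda)\le\phi(\omega)(1+\lambda/\omega)$, and
$$\int|NF|\,\phi(\lambda)\le C\phi(\omega)\le C\phi(\Delta)+C\phi(h^\alpha).$$
We have $v\le sj_{(1)}$ and $v-\alpha j_{(w+1)}\le mj_{(1)}$. So (7) gives $\phi(\Delta)\le(\Delta/n)^{\beta/(2\beta+s)}$ and $\phi(h^\alpha)\le Cr_m$.

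Put $\ell=(\log n)^{s+1}$. Summing over indices and using $r_{s-\beta}\le r_m$,
$$|\langle F,\hat q-q\rangle|\le C\ell\big\{r_m+(\Delta/n)^{\beta/(2\beta+s)}\big\}\le C\ell r_m+\Delta/4+C\ell^2r_{s-\beta}.$$
The last step is Young's inequality. This proves (6).

*The class $\mathcal H_+$.* Now $w$ is replaced by $s-1$, and $v$ is the sum of the entries of $\mathbf j$. Write $a=j_{(s-1)}$ and $b=j_{(s)}$. We claim that
$$\|NF\|_1\le C\big\{\Delta+2^{-b}(2^{-a/2}+\Delta^{1/3})\big\}.\tag{10}$$
This is trivial if $a=0$. Otherwise let $h=\min\{1,\max(2^{1-a},\Delta^{2/3})\}$. Since $\alpha\ge3/2$ and $\Delta\le C$, we have $\omega(h)\le Ch^{3/2}$.

If $b=0$, Theorem 2.2(ii) and (9) give $\|NF\|_1\le Ch^{1/2}$. If $b\ge1$, split the increment in the coarsest coordinate into at most $1+2^{1-b}/h$ increments of length at most $h$. Theorem 2.2(i) and $p_S\ge c_0$ then give $\|NF\|_1\le C(h^{3/2}+2^{-b}h^{1/2})$. Both bounds imply (10), because $a\ge b$.

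By (7),
$$\phi(1)\le\min\{r_s,\ 2^{b/2}r_{s-1},\ 2^{(a+b)/2}r_{s-2}\}.$$
Combining this with (8) and (10), and summing over indices,
$$|\langle F,\hat q-q\rangle|\le C\ell\{\Delta r_s+\Delta^{1/3}r_{s-1}+r_{s-2}\}\le\Delta/4+C(\ell r_{s-1})^{3/2}+C\ell r_{s-2}.$$
Since $2\beta+s>4$, the quantity $r_{s-1}^{3/2}$ is smaller than $r_{s-2}$ by a power of $n$. This proves (6). ∎

**Proof of Theorem 3.1 and the upper bound in Theorem 3.5.** Reject if the test of Lemma C.2 rejects or if $\hat R>Ct_n$, with $C$ from Theorem 2.3. Under the null, $R(P)=I(P)=0$, so the error probability is at most $1/10+1/n$.

Suppose $R(P)\ge C'(t_n+r_{w/2})$ with $C'$ large. If $I(P)\ge C_2r_{w/2}$, the first test rejects with probability at least $9/10$. Otherwise Theorem 2.3 gives $\hat R>Ct_n$ with probability at least $1-1/n$. Thus $\rho_n\le C'(t_n+r_{w/2})$, which gives both bounds. ∎

### C.1 Auxiliary lemmas

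**Lemma C.1.** *For an index $\mathbf j$, let $\lambda(x)$ be the average of $p_{S(\operatorname{supp}\mathbf j)}$ over the grid box containing $x$. With probability at least $1-1/n$, for all indices with $j_{(1)}\le J$ and all $x$,*
$$|B_{\mathbf j}(\hat q-q)(x)|\le C\log n\,\min\Big\{2^{-\beta j_{(1)}},\ \sqrt{\lambda(x)2^v/n}+2^v/n\Big\}.$$

*Proof.* The variable $\varphi(X)/|Q|$ is bounded by $C2^v$ and has variance at most $C\lambda2^v$. There are at most $n^C$ coefficients, so Bernstein's inequality and a union bound give the second term of the minimum. By (2), clipping does not increase the error and also gives the first term. At most $C$ basis functions are nonzero at any point. ∎

**Lemma C.2.** *Over $\mathcal H$, some test of $I(P)=0$ against $I(P)\ge C_2r_{w/2}$ has both error probabilities at most $1/10$.*

*Proof.* This is the standard argument [8, 3]. Let $p,p'$ be the two marginals on an overlap. Let $\Pi$ apply $\Pi_j$ to each coordinate, with $2^j\asymp n^{2/(4\beta+w)}$. Then $g=\Pi(p-p')$ satisfies $\|g\|_2\ge\|p-p'\|_1-Cr_{w/2}$.

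Splitting the samples gives independent unbiased estimates $g_1,g_2$ of $g$. Their covariance operators have norm at most $C/n$ and rank at most $C2^{jw}$. So $\langle g_1,g_2\rangle$ has mean $\|g\|_2^2$ and variance at most
$$C\big(\|g\|_2^2/n+2^{jw}/n^2\big)\le C\big(\|g\|_2^2r_{w/2}^2+r_{w/2}^4\big).$$
Reject if this statistic exceeds a large multiple of $r_{w/2}^2$ on some overlap, and apply Chebyshev's inequality. ∎

## D Proofs for the lower bounds

Each family below consists of the marginals of a signed measure. Variables not mentioned are independent and uniform.

Fix a smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on some interval. For a set $W$ of variables, an integer $k$, and $K=k^{|W|}$, put
$$\psi_u(z)=\prod_{i\in W}\psi(kz_i-u_i),\qquad \vartheta(z)=\sum_{u\in\{0,\dots,k-1\}^W}\theta_u\psi_u(z).$$
The function $\vartheta$ integrates to zero in each coordinate. For bounded $\theta$, the Hölder radius of $k^{-\beta}\vartheta$ is bounded. For $\tau>1$, the set $\{\vartheta=\tau\}$ has measure at least $c\,\#\{u:\theta_u=\tau\}/K$.

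**Proof of Theorem 3.3.** Let $W=S\cap T$. Since $|W|<s$, there is a shortest path $i_1,\dots,i_l$ in $G[V\setminus W]$ from $S\setminus W$ to $T\setminus W$. It has $l\ge2$, meets $S$ only at $i_1$, and meets $T$ only at $i_l$. The only pattern containing $W\cup\{i_1\}$ is $S$.

The path variables will carry bits $(b_1,\dots,b_l)$ with signed law
$$\gamma_t=\frac{1-\varepsilon}2[00\cdots0]+\frac{1+\varepsilon t}2[11\cdots1]+\frac{\varepsilon(1-t)}2[01\cdots1],$$
where brackets denote point masses. This is a probability law for $|t|\le1$. The law of $(b_2,\dots,b_l)$ does not depend on $t$, and
$$\gamma_t(b_1=1)-\gamma_t(b_l=1)=\varepsilon(t-1)/2.$$

Every path edge is observed, so any $\mu$ feasible in (1) is supported on $b_1\le\dots\le b_l$. Suppose that an event $Z$ can be read from either $x_S$ or $x_T$, with the two readings agreeing $\mu$-almost everywhere. Then $\mu(Z,b_1=1)\le\mu(Z,b_l=1)$, and (3) gives
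$$R(P)\ge P_S(Z,b_1=1)-P_T(Z,b_l=1).\tag{11}$$

We apply Lemma D.1 twice, with $\kappa=\lceil\log n\rceil$ and $\tau=1+\kappa^{-2}$. For these values, $\mathsf T_\kappa(\tau)\le\cosh\sqrt2<3$ and $n^{-4/\kappa}\ge e^{-4}$.

*The term $r_w$.* Let $k=\lceil n^{1/(2\beta+w)}\rceil$ and $\varepsilon=k^{-\beta}/30$. Take $x_W$ uniform and give the bits the law $\gamma_{\vartheta(x_W)}$. Each path variable encodes its bit $b$ by an independent draw from $\chi_b$, where $\chi_0,\chi_1$ are fixed smooth densities with disjoint supports.

Integrating out any variable of $W\cup\{i_1\}$ removes the dependence on $\theta$. So all patterns other than $S$ have the smooth densities obtained at $\theta=0$, while
$$p_S^\theta=\tfrac12(\chi_0+\chi_1)(x_{i_1})+\tfrac\varepsilon2\,\vartheta(x_W)(\chi_1-\chi_0)(x_{i_1}).$$
The family lies in $\mathcal H$ for $\theta\in[-1,\tau]^K$, and it is compatible for $\theta\in[-1,1]^K$. In the notation of Lemma D.1,
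$$\int g_u^2/p_S^0\le\varepsilon^2k^{-w}\le1/(900n).$$
With $Z=\{\vartheta=\tau\}$, inequality (11) gives $R\ge\varepsilon(\tau-1)|Z|/2$. The lemma yields $\rho_n\ge c\varepsilon/\kappa^2\ge cr_w/\log^2n$.

*The term $r_{s-\beta}$.* Let $k=\lceil n^{1/(\beta+s)}\rceil$ and $\varepsilon=1/30$. Let $\mathcal C\subseteq[k]^V$ be the code of Lemma D.2 for $G[V]$, and now put $K=|\mathcal C|\le k^s$. Each variable in $V$ takes a symbol in $([k]\times\{0,1\})\cup\{*\}$, as follows.

- Each codeword $u\in\mathcal C$ has mass $k^{-s-\beta}$. Given $u$, the symbol of variable $i$ has first component $u_i$.
- Given $u$, the bits on $W$ are independent and fair. The path bits have law $\gamma_{\theta_u}$ if the bits on $W$ have even sum, and $\gamma_{-\theta_u}$ otherwise. All other bits are zero.
- The remaining mass is placed on $(*,\dots,*)$.

Encode the $2k$ ordinary symbols by rescaled copies of a smooth bump density on disjoint intervals of length $1/(4k)$ in $[0,1/2]$. Encode $*$ by a fixed bump density in $(1/2,1)$.

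Again only $p_S$ depends on $\theta$. On the cells belonging to $u$ it equals $p_S^0(1\pm\varepsilon\theta_u)$. Different codewords use different cells by Lemma D.2(a). Thus $p_S^\theta\ge0$ and
$$\int g_u^2/p_S^0=\varepsilon^2k^{-s-\beta}\le1/(900n).$$
The family is compatible for $\theta\in[-1,1]^K$.

To check smoothness, consider a pattern that meets $V$ in $a\ge1$ variables. By Lemma D.2(a), at most $k^{s-a}$ codewords have prescribed values on them. Each ordinary cell therefore has mass $O(k^{-a-\beta})$, so its bump has width of order $1/k$ and height $O(k^{-\beta})$. The bumps are disjoint, so the family lies in $\mathcal H$.

Let $\mu$ be feasible in (1). Almost everywhere, each edge of $G[V]$ either carries $(*,*)$ or agrees with some codeword. By connectedness and Lemma D.2(b), either all symbols are $*$ or their first components form a single codeword $u$. In the latter case, both $x_S$ and $x_T$ determine $u$.

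We may therefore apply (11) to the event that $\theta_u=\tau$ and the bits on $W$ have even sum. This gives
$$R\ge\tfrac14\varepsilon(\tau-1)k^{-s-\beta}\,\#\{u:\theta_u=\tau\}.$$
Lemma D.1 yields $\rho_n\ge cKk^{-s-\beta}/\log^2n\ge c\,r_{s-\beta}e^{-C\sqrt{\log n}}$. ∎

**Proof of the lower bounds in Theorem 3.5.** For $s=2$ we use Ingster's construction [8]. Let $W=\{i\}$, where $i$ lies in two patterns $S$ and $T$. Put $k=\lceil n^{2/(4\beta+1)}\rceil$ and $\varepsilon=k^{-\beta}/2$. Compare the uniform family with the family in which only $p_S$ is changed, to $1+\varepsilon\vartheta(x_i)$, with independent random signs $\theta_u$.

By (3), the index of the second family is at least the total variation distance between its two laws of $x_i$, which is at least $c\varepsilon$. The $\chi^2$ divergence of the mixture from the null is at most $\cosh(n\varepsilon^2/k)^k-1\le e^{1/32}-1$. Hence $\rho_n\ge cr_{1/2}$.

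For $s\ge3$ we use a theorem of Wang and Wang [20]. It states that if a density is monotone on its support $[a,b]$ and its mean lies in $[a+(b-a)/3,\ b-(b-a)/3]$, then three variables with that density can be coupled to have constant sum.

Put $\sigma=\pi^2/12<0.83$. The density $2(1-\sigma\cos2\pi t)$ on $[0,1/2]$ is increasing and has mean $1/4+\sigma/\pi^2=1/3$. So there are $A_1,A_2,A_3$ with this density and sum 1. With an independent uniform $U$ and an independent random sign $\varsigma$, let
$$\tilde y=\big(U,\ U+\varsigma A_1,\ U+\varsigma(A_1+A_2)\big)\pmod1.$$
Each pair $(\tilde y_i,\tilde y_j)$ has density $1-\sigma\cos2\pi(\tilde y_i-\tilde y_j)$. Its circular distance $d_{ij}$ has mean $1/3$. On the other hand, any three points on a circle of length one satisfy
$$d_{12}+d_{13}+d_{23}\le1.\tag{12}$$

Write the three given patterns as $(z,y_i,y_j)$, $1\le i<j\le3$, where $z=x_W$ and $|W|=s-2$. Let $\mu^0$ be the law under which $z$ is uniform and independent of $\tilde y$, and
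$$y=\Big(\tilde y_1,\ \tilde y_2,\ \tilde y_3+\sum_{i\in W}z_i\Big)\pmod1.$$
Integrating out one of the $y$ variables leaves the density $1-\sigma\cos2\pi(\tilde y_i-\tilde y_j)$ of the other two. Integrating out one $z_i$ leaves $1-\sigma\cos2\pi(y_1-y_2)$. Every pattern omits one of these $s+1$ variables, so all pattern marginals of $\mu^0$ are smooth and at least $1-\sigma$.

Take $\tau=5$, $\kappa=\lceil\sqrt{\log n}\rceil$, $k=\lceil n^{1/(2\beta+s-2)}\rceil$ and $\varepsilon=k^{-\beta}n^{-2/\kappa}/30$. Consider the marginals of
$$(1-\varepsilon)\mu^0+\varepsilon\big[1-\vartheta(z)\cos2\pi(y_1-y_2)\big]\,dz\,dy.$$
They lie in $\mathcal H_+$ for $\theta\in[-1,5]^K$, and they are compatible for $\theta\in[-1,1]^K$. Only the pattern $S=(z,y_1,y_2)$ depends on $\theta$, and
$$\int g_u^2/p_S^0\le10\varepsilon^2k^{-(s-2)}\le n^{-4/\kappa}/(90n).$$

Let $Z=\{\vartheta=5\}$. Each function $1_Z(z)(1/3-d_{ij})$ depends on one pattern and is bounded by $1/3$ in absolute value. By (12), the three functions have a nonnegative sum. Since each $P_S-\mu_S$ has mass $R$ for an optimal $\mu$, their expectations sum to at least $-R$. Direct integration shows that this sum is $\varepsilon|Z|(1/4-5/\pi^2)\le-\varepsilon|Z|/4$.

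Hence $R\ge\varepsilon|Z|/4$. Since $\mathsf T_\kappa(5)\le10^\kappa$, Lemma D.1 gives $\rho_n\ge c\varepsilon10^{-\kappa}\ge r_{s-2}e^{-C\sqrt{\log n}}$. ∎

### D.1 Auxiliary lemmas

Let $\mathsf T_\kappa$ denote the Chebyshev polynomial of degree $\kappa$. The quantities in the next lemma may depend on $n$.

**Lemma D.1.** *Let $\tau>1$ and $P^\theta\in\mathcal P$ for $\theta\in[-1,\tau]^K$. Suppose that only one density depends on $\theta$, and that it equals $p_S^0+\sum_u\theta_ug_u$, where the $g_u$ have disjoint supports and zero integrals. Suppose also that:*

- *$R(P^\theta)=0$ for $\theta\in[-1,1]^K$;*
- *$R(P^\theta)\ge\eta\,\#\{u:\theta_u=\tau\}$ for all $\theta$;*
- *$2n\tau^2\int g_u^2/p_S^0\le n^{-4/\kappa}$ for all $u$;*
- *$K\le n$ and $K/\mathsf T_\kappa(\tau)\to\infty$.*

*Then $\rho_n(\mathcal P)\ge\eta K/(2\mathsf T_\kappa(\tau))$ for large $n$.*

*Proof.* Let $t_i=\cos(i\pi/\kappa)$ for $0\le i\le\kappa$. Lagrange interpolation gives weights $a_i$, of sign $(-1)^i$, with $\mathsf p(\tau)=\sum_ia_i\mathsf p(t_i)$ for all polynomials $\mathsf p$ of degree at most $\kappa$. Taking $\mathsf p=\mathsf T_\kappa$ shows that $\sum_i|a_i|=\mathsf T_\kappa(\tau)$.

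Normalize $\sum_ia_i^+[t_i]$ and $[\tau]+\sum_ia_i^-[t_i]$ to probability measures $\nu_0$ and $\nu_1$. Their first $\kappa$ moments agree, $\nu_0$ is supported on $[-1,1]$, and $\nu_1(\{\tau\})\ge1/\mathsf T_\kappa(\tau)$.

Draw the $\theta_u$ independently from one of these priors. Under $\nu_0$ we have $R=0$. Under $\nu_1$ we have $R\ge\eta K/(2\mathsf T_\kappa(\tau))$ with probability tending to one.

Give the tester a Poisson process with intensity $2nP_S^\theta$. It has at least $n$ points with probability tending to one. Its restrictions to the supports of the $g_u$ are independent. On support $u$, let $\Lambda_t$ be the likelihood ratio of $\theta_u=t$ against $\theta_u=0$. Then
$$\mathbb E_0\Lambda_t\Lambda_{t'}=e^{tt'b_u},\qquad b_u=2n\int g_u^2/p_S^0.$$
Therefore
$$\mathbb E_0\Big(\int\Lambda_t\,d(\nu_1-\nu_0)\Big)^2=\sum_{m>\kappa}\frac{b_u^m}{m!}\Big(\int t^m\,d(\nu_1-\nu_0)\Big)^2\le8(\tau^2b_u)^\kappa\le8n^{-4}.$$
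Summing over $u$, the two mixtures are within total variation distance $\sqrt2K/n^2\to0$. The errors of any test thus sum to $1-o(1)$. ∎

**Lemma D.2.** *Fix an $s$-connected graph on $V$. For large $k$ there is a code $\mathcal C\subseteq[k]^V$ with $|\mathcal C|\ge k^se^{-C\sqrt{\log k}}$ such that:*

*(a) any $s$ coordinates determine a codeword;*

*(b) if $u\in[k]^V$ agrees on each edge with some codeword, then $u\in\mathcal C$.*

*Proof.* Let $N=|V|$. By [14], an $s$-connected graph admits vectors $v_i\in\mathbb R^{N-s}$ such that any $N-s$ of them are linearly independent and distinct nonadjacent vertices have orthogonal vectors.

We may take these vectors to be integral. Indeed, each vertex has fewer than $N-s$ non-neighbors, so their vectors are independent and their orthogonal complement varies continuously. We can therefore replace the $v_i$ in turn by nearby rational vectors orthogonal to the earlier non-neighbors, and then clear denominators.

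The lattice $\{a\in\mathbb Z^V:\sum_ia_iv_i=0\}$ has rank $s$, and any $s$ coordinates determine a point of it. It has at least $(cB)^s$ points with $\|a\|_\infty\le B$. Take
$$M=\lfloor\sqrt{\log k}\rfloor,\qquad B=\lfloor k^{1/M}/3\rfloor,$$
and consider all $M\times N$ matrices whose rows are such points. Their columns $u_i$ lie in $\{-B,\dots,B\}^M$, which we identify with a subset of $[k]$.

Partition these matrices according to the values $\langle u_i,u_j\rangle$, for $i=j$ and for edges $ij$. Let $\mathcal C$ be a largest class. Then (a) holds, and
$$|\mathcal C|\ge(cB)^{sM}/(3MB^2)^{N^2}\ge k^se^{-C\sqrt{\log k}}.$$

If $u$ agrees on each edge with a codeword, it has the same inner products as the codewords on the diagonal and on the edges. These are the only entries with nonzero coefficients in
$$\Big\|\sum_iu_iv_i^\top\Big\|_F^2=\sum_{i,j}\langle u_i,u_j\rangle\langle v_i,v_j\rangle.$$
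This expression vanishes for codewords, so it vanishes for $u$. Every row of $u$ therefore lies in the lattice, and $u\in\mathcal C$. ∎
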